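\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\renewcommand{\P}{\mathsf{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Var}{\operatorname{Var}}

\title{Sharp Bounds on the Value of Knowing Service Times in a
Multichannel Loss System with Preemptive Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the choice of the job to be displaced in an $m$-channel loss
system with preemptive priorities, Poisson input, and independent positive
service times with general known distributions. Fix a priority class and
the protocols of the higher classes. Let $x$ be the least loss probability
of this class when the service times are known in advance, and let $y$ be
the least loss probability over randomized protocols that do not know them.
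We prove that $y\le x(1-\ln x)$ for every $m$, and that the closure of the
set of all possible pairs $(x,y)$ is exactly the region
$x\le y\le x(1-\ln x)$. We also prove that the supremum of $y/x$ over
$m$-channel systems is $\frac12\ln m+O(\ln\ln m)$. Erlang's system
$M/M/m/m$ is asymptotically the worst case in both results. The upper
bounds remain true for non-Poisson arrivals that are independent of the
service times.
\end{abstract}

\noindent{\bf Keywords:} multichannel loss system; preemptive priority;
loss probability; displacement protocol; non-clairvoyant control; prophet
inequality.

\section{Introduction}

The loss probabilities of a multichannel system with preemptive priorities
can be expressed through Erlang's formula if all service times are
exponential with a common mean~\cite{Burke,Katz}. For other distributions
this is no longer so~\cite{Yang}, and it matters which job of the lowest
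priority is displaced. Tatashev, Seleznjev and Yashina~\cite{TSY} give
approximate formulas for the protocol that displaces the oldest such job
(FCFD), and they set them beside earlier formulas for the protocol that
displaces the youngest (LCFD). Either protocol can be far worse than the
other, see Remark~3. This raises the question of how small the loss
probability can be made by any protocol. If the service times are known,
the best rule is to displace the job that would finish
last~\cite{Belady,Faigle}. We call this rule \emph{clairvoyant}. Usually,
however, the duration of a call becomes known only when the call ends.

This paper determines how much can be lost through this lack of knowledge.
Service times are independent, and their distributions are known. Fix the
protocols of the classes $1,\dots,i-1$. Let $\gamma_i^\circ$ be the loss
probability of class $i$ under the clairvoyant rule, and let $\gamma_i^*$
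be the infimum over randomized non-clairvoyant protocols. We construct
protocols which show that, for all loads and all distributions,
$$\gamma_i^*\le\gamma_i^\circ\left(1-\ln\gamma_i^\circ\right),\eqno(1)$$
$$\gamma_i^*\le\left(\tfrac12\ln m+4\ln\ln(m+2)+c\right)\gamma_i^\circ,
\eqno(2)$$
where $m$ is the number of channels and $c$ is an absolute constant. As a
bound valid for all $m$, inequality (1) cannot be improved at any value of
$\gamma_i^\circ$. The factor in (2) is exact up to the term of order
$\ln\ln m$.

The closest earlier work concerns paging. If the interval between two
requests for a page is viewed as a job, then an eviction is a displacement,
and FCFD becomes the Least Recently Used rule. With a memory of $m$ pages,
the best ratio of a randomized algorithm to the clairvoyant rule on
arbitrary input is $\ln m+O(1)$~\cite{Fiat,McGeoch}. Paging with a varying
memory, which is what a low priority class faces, is studied
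in~\cite{Peserico}. So a factor of the \emph{order} $\ln m$ in (2) can be
obtained by known methods. The coefficient $\frac12$ is false for
arbitrary input (Remark~2), and its proof rests on the fluctuations caused
by independent service times. Ratios that depend on the fault rate instead
of the memory size appear in~\cite{Law}, and, for most memory sizes,
in~\cite{Young}. We have not seen the exact curve (1) for paging or for
loss systems. The same curve is known in optimal stopping~\cite{Hill}.
For random requests, paging algorithms are compared with the best on-line
algorithm in~\cite{Lund,Vakilian}, and bounds in terms of entropy are
given in~\cite{Kumar}. The value of looking ahead in admission control for
an overloaded loss system is studied in~\cite{Bray}.

Several tools are borrowed. The scheme of Section~3 is a version of the
algorithm OnlineMin~\cite{Brodal}, which builds on~\cite{KP}. Our analysis
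of it is in the spirit of the sampling lemma of~\cite{KKT}. The phases and
Rule~4 in Section~5 follow the marking algorithm of~\cite{Fiat}.

Section~2 gives the model and two reductions. Inequality (1) is proved in
Section~3. Section~4 contains an estimate for the probability of a small
overflow, which is used in Section~5 to prove (2). Section~6 shows that
both bounds are sharp.

\section{System Description}

There are $m$ channels, no waiting places, and $N$ classes, class 1 having
the highest priority. Jobs of class $i$ arrive in a Poisson process of
rate $\lambda_i$ and have service time distribution $B_i$ on $(0,\infty)$.
All arrival processes and service times are independent, and the system
starts empty. When an arrival raises the number of jobs to $m+1$, one job
of the lowest class among these $m+1$ jobs is lost. It may be the arriving
job. The \emph{protocol} of that class chooses it, using no information
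about lower classes.

Fix a class $i$ and the protocols of the higher classes. Number the jobs
of class $i$ by $j=1,2,\dots$. We use the following notation: $a_j$ is the
arrival moment; $S_j$ is the service time; $e_j=a_j+S_j$ is the \emph{end}
of the job; $C(t)$ is the number of channels not occupied by higher
classes. These data form the \emph{input}. Arrivals, ends and jumps of $C$
are called \emph{events}. In Sections 2--5 we use only the following
property of the input.

\medskip
\noindent{\bf Assumption A.} {\it The process $C(t)\in\{0,\dots,m\}$ is
right-continuous with jumps $\pm1$. Almost surely, events occur at
distinct positive times, finitely many in each bounded interval. The
$S_j$ are positive and finite, have known distributions, and are
independent of each other and of the pair $((a_j),C)$.}
\medskip

A protocol is \emph{non-clairvoyant} if its choices depend only on the
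observed past, the known distributions, and its own random numbers. If
$L(t)$ is the number of jobs of class $i$ lost in $[0,t]$, then the loss
probability is
$$\gamma_i=\limsup_{n\to\infty}\frac{\E L(a_n)}{n}.$$

Job $j$ is \emph{alive} at time $t$ if $a_j\le t<e_j$, whether or not it
has been lost. Let $V(t)$ be the set of alive jobs. A set $O$ of jobs is
\emph{sufficient up to $t$} if $|V(s)\setminus O|\le C(s)$ for all
$s\le t$. Denote by $\nu(t)$ the least size of such a set. It is
determined by the events in $[0,t]$.

\medskip
\noindent{\bf Lemma 1} (cf.~\cite{Belady,Faigle,Peserico}). {\it Every
protocol has $L(t)\ge\nu(t)$. The clairvoyant rule has $L(t)=\nu(t)$.}

\smallskip
\noindent{\it Proof.} The jobs lost in $[0,t]$ form a sufficient set,
which gives the first statement. Let $O$ be a smallest sufficient set, and
suppose that it contains the first $p\ge0$ jobs displaced by the
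clairvoyant rule. Let the rule displace its next job $j'$ at time
$s\le t$. The set $O$ contains some job $j$ among the $C(s)+1$ jobs that
compete at time $s$. If $j'\notin O$, replace $j$ by $j'$. The new set is
sufficient: before $s$ the first $p$ jobs suffice by themselves, and from
$s$ on, $j'$ is alive whenever $j$ is. By induction, some smallest
sufficient set contains all jobs displaced in $[0,t]$. \hfill$\square$
\medskip

Hence $\gamma_i^\circ=\limsup\E\nu(a_n)/n$, and even a protocol that knows
the whole future cannot do better. The function $\nu$ has unit jumps. We
call their times \emph{critical moments}.

It is convenient to work with \emph{schemes} instead of protocols. A scheme
has its own random numbers and observes all events as they occur,
including the ends of the jobs it has given up. At each event it may
\emph{discard} any alive jobs, irrevocably. It is \emph{feasible} if, after
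each event $t$, at most $C(t)$ alive jobs are undiscarded.

Assumption A has the following consequence. Condition on the arrivals, on
$C$, on the random numbers of the scheme, and on the history up to an
event $s$ that is a stopping time. Then
$$\begin{array}{c}
\mbox{the ends not yet observed are independent, and, for $j\in V(s)$,}\\
\mbox{$e_j$ has the law of $a_j+S_j$ conditioned to exceed $s$.}
\end{array}\eqno(3)$$

\medskip
\noindent{\bf Lemma 2.} {\it For each feasible scheme there is a
non-clairvoyant protocol such that, for all $n$, $\E L(a_n)$ is at most the
expected number of jobs discarded by the scheme in $[0,a_n]$.}

\smallskip
\noindent{\it Proof.} The protocol runs the scheme. When the scheme
discards job $j$ at time $s$, the protocol draws a fictitious end for $j$
from the law in (3). It later reports this end to the scheme in place of
the true one. By (3), each such replacement preserves the joint law of the
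input seen by the scheme and its random numbers. A discarded job stays in
service until it is completed or displaced. When a displacement is needed,
at most $C(t)$ of the $C(t)+1$ competing jobs are undiscarded, and the
protocol displaces a discarded one. \hfill$\square$

\section{Evaluation of loss probability in terms of clairvoyant loss
probability}

Fix the input. Call a subset of $V(t)$ \emph{matchable at time $t$} if its
jobs $j$ can be assigned distinct critical moments $s_j\in[a_j,t]$. For a
set $A$ of jobs, let $\rk_t(A)$ be the largest size of a matchable subset
of $A\cap V(t)$. Call $j\in A$ \emph{essential for $A$} at time $t$ if
$\rk_t(A)=\rk_t(A\setminus\{j\})+1$.

The matchable sets are the independent sets of a transversal matroid. We
use two standard properties of matroids~\cite{Oxley}. First, the rank is
submodular, so a job essential for $A$ is essential for each subset of $A$
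that contains it. Second, if the elements are listed in any order, then
those that raise the rank of the preceding ones form an independent set of
the largest possible size.

Give the jobs independent labels $U_j$, uniform on $(0,1)$, and put
$$D(t)=\bigl\{j\in V(t):\ j\mbox{ is essential for }
\{j':U_{j'}\le U_j\}\mbox{ at time }t\bigr\}.$$
By the second property, $D(t)$ is a largest matchable set. The alive jobs
that the clairvoyant rule has displaced are matchable, since each can be
assigned the moment of its displacement. Therefore
$$|D(t)|\ge|V(t)|-C(t).\eqno(4)$$
The set $D(t)$ is determined by the labels and the events in $[0,t]$. So
the scheme that discards all jobs of $D(t)$ at each event $t$ is feasible.
Let us count the jobs it discards.

\medskip
\noindent{\bf Lemma 3.} {\it For any fixed set $A$, at most $\nu(t)$ jobs
are essential for $A$ at some time in $[0,t]$.}

\smallskip
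\noindent{\it Proof.} If an event is a critical moment, we treat the event
first and add the critical moment afterwards. An arrival or a jump of $C$
by itself changes no rank, since a new job has no critical moment
available yet. A new critical moment is available to every alive job.
Hence, for every set $A'$, it changes $\rk(A')$ to
$\min\{\rk(A')+1,\,|A'\cap V|\}$. Applying this to $A$ and to
$A\setminus\{j\}$, we see that an essential job $j$ remains essential. By
submodularity, it also remains essential when another job ends.

Thus an essential job remains essential until its own end, and then
$\rk(A)$ falls by one. The rank of $A$ starts from zero and grows only at
critical moments, by at most one each time. So at most $\nu(t)-\rk_t(A)$
essential jobs have ended by time $t$. The essential jobs alive at $t$
belong to every largest matchable subset of $A$, so there are at most
$\rk_t(A)$ of them. \hfill$\square$
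\medskip

Denote by $f_j(u)$ the probability that $j$ belongs to $D(s)$ for some
$s\le a_n$, given $U_j=u$. Let $A_u=\{j':U_{j'}<u\}$. Then $f_j(u)$ is the
probability that $j$ is essential for $A_u\cup\{j\}$ at some time in
$[0,a_n]$. This event does not depend on $U_j$. Hence $uf_j(u)$ is the
probability that $j$ belongs to $A_u$ and is essential for $A_u$ at some
time in $[0,a_n]$. Summing over $j$ and using Lemma~3, we get
$$\sum_{j=1}^nf_j(u)\le\min\left\{n,\ \frac{\nu(a_n)}{u}\right\},
\qquad 0<u<1.\eqno(5)$$

Put $\varphi(x)=x(1-\ln x)$ and $\varphi(0)=0$. This function is
continuous, increasing and concave on $[0,1]$. Integration of (5) over $u$
shows that, for the fixed input, the expected number of jobs discarded in
$[0,a_n]$ is at most $n\varphi(\nu(a_n)/n)$. By Jensen's inequality, its
mean over the input is at most $n\varphi(\E\nu(a_n)/n)$. Lemma~2 now gives
the following result.

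\medskip
\noindent{\bf Theorem 1.} {\it Under Assumption A there is a randomized
non-clairvoyant protocol with
$$\gamma_i\le\gamma_i^\circ\left(1-\ln\gamma_i^\circ\right).$$
In particular, this holds for each class of the priority system, with any
fixed protocols of the higher classes.}

\medskip
\noindent{\bf Remark 1.} This protocol has no parameters. It uses $B_i$
only to draw the fictitious ends, and it needs neither the arrival rates
nor the distributions of other classes. All classes can use it at once.

\section{Evaluation of probability of a small overflow}

The logarithm in Theorem~1 comes from the integral of $1/u$. To obtain
(2), we shall stop discarding the jobs with labels below roughly
$m^{-1/2}$ and discard a few other jobs in their place. The next lemma
explains why a few are enough. While many jobs of uncertain duration are
alive, an overflow is likely to be either absent or large, and a large
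overflow is costly for the clairvoyant rule too.

Let $Z$ be a sum of independent Bernoulli variables, with variance
$\sigma^2>0$. The modulus of its characteristic function is at most
$\exp(-\sigma^2(1-\cos z))$. Hence, for every integer $p$,
$$\P(Z=p)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2\sigma^2z^2/\pi^2}dz
\le\frac1\sigma.\eqno(6)$$

\medskip
\noindent{\bf Lemma 4.} {\it Let $e_j$, $j\in Q$, be finitely many
independent real random variables with $\P(e_j>w)\le1/2$. For $t\ge w$ put
$K(t)=|\{j\in Q:e_j>t\}|$ and $X(t)=K(t)+g(t)$, where $g$ is non-random,
integer-valued and locally bounded. Let $\kappa>0$, and let $d\ge1$ be an
integer. Then there is a non-random $v\ge w$ such that the following holds
outside an event of probability at most $10/\kappa+6d/\sqrt\kappa$. If
$X(t)>0$ and $K(t)>\kappa$ for some $t\ge w$, then $v>w$,
$$\max_{w\le t<v}X(t)\ge d,\qquad\mbox{and}\qquad
|\{j\in Q:e_j\ge v\}|\ge d.\eqno(7)$$}

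\noindent{\it Proof.} Let $v=\inf\{t\ge w:\E K(t)\le\kappa/2\}$. It is
finite, and $\Var K(v)\le\E K(v)\le\kappa/2$ by right-continuity.
Chebyshev's inequality gives $\P(K(v)>\kappa)\le2/\kappa$. Outside this
event, a time $t$ with $K(t)>\kappa$ must lie in $[w,v)$. If $v=w$, there
is nothing more to prove.

Suppose $v>w$, and put $Z=|\{j:e_j\ge v\}|$. Then $\E Z\ge\kappa/2$.
Condition on the set of those $j$ for which $e_j\in(w,v)$, and on the
values of these $e_j$. The other $e_j$ remain independent. Each of them is
at least $v$ with conditional probability at most $1/2$, because
$\P(e_j\ge v)\le1/2\le\P(e_j\le w)$. So, if $\bar Z$ is the conditional
mean of $Z$, then the conditional variance of $Z$ is at least $\bar Z/2$.
Since $\Var\bar Z\le\Var Z\le\E Z$, we have
$$\P(\bar Z<\kappa/4)\le\P(\bar Z<\E Z/2)\le4/\E Z\le8/\kappa.$$
If $\bar Z\ge\kappa/4$, then by (6) each value of $Z$ has conditional
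probability at most $3/\sqrt\kappa$. The difference
$\max_{[w,v)}X-Z$ is fixed by the conditioning. Hence the events $Z<d$ and
$0<\max_{[w,v)}X<d$ together involve at most $2d$ values of $Z$. Adding
the three probabilities completes the proof. \hfill$\square$

\section{Evaluation of loss probability for a prescribed number of
channels}

Put
$$\ell=\lceil\ln(m+1)\rceil,\qquad\theta=\frac1{\ell^4\sqrt{2m+2}}.$$
In this section the constants in $O(\cdot)$ are absolute.

\medskip
\noindent{\bf Phases.} Let $T_{-1}=T_0=0$. Let $T_{r+1}$ be the first time
$t>T_r$ at which more than $C(t)$ of the jobs that arrived in $(T_r,t]$
are alive, and $T_{r+1}=\infty$ if there is no such time. \emph{Phase $r$}
is the interval $[T_r,T_{r+1})$. \emph{Generation $r$} consists of the
jobs arriving in $(T_r,T_{r+1}]$. Since events occur one at a time, at
most $m+1$ jobs of a generation are ever alive together. Put
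$$X_r(t)=|\{j\in V(t):a_j>T_{r-1}\}|-C(t),\qquad
\xi_r=\sup_{t\le T_{r+3}}\max\{X_r(t),0\}.$$

\medskip
\noindent{\bf Guards.} Each critical moment creates a \emph{guard}. Let
the moment be the $h$th critical moment of phase $r$. We say that the
guard has phase $r$, index $h$, and threshold
$$k=h^2\ell^4.$$
Its \emph{cohort} is the set of jobs that are alive at this moment and
arrived after $T_{r-1}$. The cohort lies in generations $r-1$ and $r$, so
it has at most $2m+2$ jobs. The guard \emph{retires} as soon as at most
$k$ jobs of its cohort are alive, or at time $T_{r+2}$ if that is earlier.
It may retire at the moment of its creation. Phases, guards, cohorts and
retirement times depend only on the input, and not on the labels.

\medskip
\noindent{\bf The scheme.} We keep the labels $U_j$ and the sets $D(t)$ of
Section~3. A job is \emph{free} if it is alive, has $U_j>1/2$, has not yet
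belonged to $D$, and has not been taken by a guard. At each event $t$ the
following rules are applied in order.

\smallskip
\noindent{\it Rule 1.} Discard the jobs of $D(t)$ with $U_j\ge\theta$.

\smallskip
\noindent{\it Rule 2.} If $t=T_{r+1}$, discard the alive jobs of
generation $r-1$.

\smallskip
\noindent{\it Rule 3.} Each unretired guard that has just been created, or
whose attempt has just failed, acts in turn, in the order of creation. If
its cohort has no free job, it stops for good. Otherwise it makes an
\emph{attempt}. For each free job $j$ of its cohort it finds the median
$w_j=\inf\{z:\P(e_j>z)\le1/2\}$ under the conditional law (3). It takes
and discards a job with the largest median, which we denote by $w$. Note
that $w>t$. The attempt \emph{fails} if, strictly before time $w$, this
job ends or enters $D$. The guard \emph{holds} the job from $t$ up to, but
not including, the time of failure or the time $w$, whichever is earlier.

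\smallskip
Let $t$ be in phase $r$. Denote by $\Delta(t)$ the number of alive jobs
not discarded by Rules 1--3, minus $C(t)$. Denote by $\Pi(t)$ the set of
those among them that belong to generation $r-1$. Rule~2 has removed the
older generations, and at most $C(t)$ jobs of generation $r$ are alive.
Therefore
$$\Delta(t)\le|\Pi(t)|,\qquad\Delta(t)\le X_r(t).\eqno(8)$$

\noindent{\it Rule 4.} Give the jobs second independent uniform labels
$U'_j$. If $\Delta(t)>0$, discard the $\Delta(t)$ jobs of $\Pi(t)$ with
the smallest second labels. Some of them may have been discarded by this
rule before.

\smallskip
Rules 1--3 take no account of Rule~4. By (8), the scheme is feasible.

Fix $n$ and write $\nu=\nu(a_n)$. From now on we count only the discards,
guards and attempts of $[0,a_n]$, and sums are over the $r\ge0$ with
$T_r\le a_n$. Let $n_r$ be the number of guards of phase $r$, so that
$\sum n_r=\nu$.

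\medskip
\noindent{\bf Cost of Rules 1--3.} Integrating (5) over $[\theta,1]$, we
see that Rule~1 discards on average at most
$$\E\nu\cdot\ln(1/\theta)\eqno(9)$$
jobs. In the same way, the number $H$ of jobs with $U_j>1/2$ that enter
$D$ by time $a_n$ satisfies $\E H\le\E\nu\cdot\ln2$.

If $T_{r+3}\le a_n$, then a set sufficient up to $a_n$ contains at least
$\xi_r$ jobs of the generations $r-1,\dots,r+2$. There are at most three
other values of $r$, and always $\xi_r\le4(m+1)$. Hence
$$\sum\xi_r\le4\nu+12(m+1).\eqno(10)$$
At time $T_{r+1}$ generation $r$ alone exceeds the capacity. So Rule~2
then discards at most $X_r(T_{r+1})\le\xi_r$ jobs, and its total cost is
bounded by (10).

Let $M$ be the number of attempts. Different attempts take different jobs,
so $M\le n$. Each attempt is the first one of its guard or follows a
failure. At most $H$ failures in $[0,a_n]$ are caused by entry into $D$.
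By (3) and the definition of the median, the job taken in an attempt ends
before $w$ with conditional probability at most $1/2$. Therefore
$\E M\le\E\nu+\E H+\frac12\E M$, and
$$\E M\le4\E\nu.\eqno(11)$$

\medskip
\noindent{\bf Reduction of the cost of Rule 4.} Let $\delta_r$ be the
largest value of $\max\{\Delta(t),0\}$ over the events $t\le a_n$ of
phase~$r$, and zero if there are none. During the phase the set $\Pi(t)$
only shrinks, and it has at most $m+1$ jobs. List these jobs in the
reverse order of their leaving $\Pi$. While the $p$th job is in $\Pi$, so
are the first $p$. Hence Rule~4 discards the $p$th job only if its second
label is among the $\delta_r$ smallest of the first $p$. The list and
$\delta_r$ are independent of the second labels, so this has conditional
probability at most $\delta_r/p$. Since $\sum_{p\le m+1}1/p\le2\ell$, the
expected cost of Rule~4 is at most
$$2\ell\,\E\sum\delta_r.\eqno(12)$$

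We say that a guard of phase $r$ \emph{defaults} if, at some event
$t\le a_n$ at which it exists and is not retired, $X_r(t)>0$ and the guard
holds no job after Rule~3 has been applied. Let $F_r$ be the number of
defaulting guards of phase $r$. The \emph{tail} of a guard is the set of
the $k$ jobs of its cohort that end last, or the whole cohort if it has
fewer than $k$ jobs. Let $Y_r$ be the largest number of jobs with
$U_j<\theta$ in the tail of a guard of phase $r$. For a phase without
guards, and for $r=-1$, put $F_r=Y_r=0$. Let us prove the inequality
$$\delta_r\le F_{r-1}+F_r+Y_{r-1}+Y_r.\eqno(13)$$

Take an event $t\le a_n$ of phase $r$ with $\Delta(t)>0$. Let $s$ be the
latest critical moment in $[T_{r-1},t]$ whose guard has retired by time
$t$. If there is none, put $s=T_{r-1}$. Let $p$ be the number of critical
moments in $(s,t]$.

Consider the jobs of $D(t)$ not discarded by Rules 1--3. They have
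$U_j<\theta$ and arrived after $T_{r-1}$. At most $p$ of them arrived
after $s$, because $D(t)$ is matchable. Any others arrived in
$(T_{r-1},s]$ and belong to the cohort of the guard created at $s$. Since
$t<T_{r+1}$, this guard retired because at most $k$ jobs of its cohort
were alive. So these jobs lie in its tail. Thus Rules 1--3 have discarded
at least $|D(t)|-p-Y_{r-1}-Y_r$ jobs of $D(t)$.

The $p$ guards created in $(s,t]$ are not retired. Each has a phase
$r'\in\{r-1,r\}$, and $X_{r'}(t)\ge X_r(t)>0$ by (8). So each of them
either defaults or holds a job. The jobs held are distinct, alive,
discarded, and outside $D(t)$, and there are at least $p-F_{r-1}-F_r$ of
them. Adding the two counts and using (4), we get (13).

\medskip
\noindent{\bf Evaluation of $Y_r$.} Given the input, the number of labels
below $\theta$ in the tail of a guard of index $h$ is binomial. Its mean
and variance are at most
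$$\theta\min\{k,2m+2\}\le\theta\sqrt{k(2m+2)}=h/\ell^2\le n_r/\ell^2.$$
The expected maximum of several random variables is at most their largest
mean plus the square root of the sum of their variances. So the
conditional mean of $Y_r$ is at most $n_r/\ell^2+n_r/\ell$, and
$$\E\sum Y_r\le2\E\nu/\ell.\eqno(14)$$

\medskip
\noindent{\bf Evaluation of $F_r$.} Let $G_r$ be the number of jobs of
generations $r-1$ and $r$ that have $U_j>1/2$ and, by time $a_n$, have
entered $D$ or been taken by a guard. Then $\sum G_r\le2(H+M)$. For a
guard of phase $r$ and index $h$ we consider three possibilities.

\smallskip
1. The guard is \emph{early} if $h\ell\le\xi_r+6G_r$. There are at most
$\sum(\xi_r+6G_r)/\ell$ early guards. By (10) and (11), their expected
number is $O((\E\nu+m)/\ell)$.

\smallskip
2. The guard is \emph{unbalanced} if its tail has $k$ jobs and fewer than
$k/3$ of them have $U_j>1/2$. Given the input, this has probability at
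most $9/k\le9/\ell$ by Chebyshev's inequality. The expected number of
unbalanced guards is at most $9\E\nu/\ell$.

\smallskip
3. Consider an attempt of the guard at time $s$, with median $w$. Let $Q$
be the set of free jobs from which it chooses. The attempt is \emph{bad}
if $\xi_r<h\ell$ and, at some time $t\ge w$, we have $X_r(t)>0$ while more
than $k/6$ jobs of $Q$ are alive.

Let us bound the probability of this. Condition as in (3), and also on the
ends of all jobs outside $Q$. The ends of the jobs of $Q$ are then
independent, and $\P(e_j>w)\le1/2$ because $w_j\le w$. For $t\ge w$,
$X_r(t)$ is the number of alive jobs of $Q$ plus a non-random function.
Apply Lemma~4 with $\kappa=k/6$ and $d=h\ell$.

Conclusion (7) implies $\xi_r\ge d$. If $v\le T_{r+3}$, this follows from
the first inequality in (7). If $v>T_{r+3}$, then by the second
inequality at least $d$ jobs of generations $r-1$ and $r$ are alive at
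time $T_{r+3}$. At that time generation $r+2$ alone exceeds the capacity,
so $X_r(T_{r+3})>d$. Thus the attempt can be bad only on the exceptional
event of Lemma~4, whose conditional probability is at most
$$\frac{60}{h^2\ell^4}+\frac{6\sqrt6\,h\ell}{h\ell^2}\le\frac{75}{\ell}.$$
By (11), the expected number of bad attempts is at most $300\E\nu/\ell$.

\smallskip
Now let a guard default at time $t$, and suppose that it is neither early
nor unbalanced. It is not retired, so its tail has $k$ jobs, all alive at
$t$. At least $k/3$ of them have $U_j>1/2$, and $G_r<h\ell/6\le k/6$.
Hence more than $k/6$ jobs of its cohort are free at $t$. These jobs have
been free ever since the guard was created. So the guard never stopped: it
made an attempt at its creation and after each failure. As it holds no job
at $t$, its last attempt did not fail, and the median of that attempt
satisfies $w\le t$. The jobs of the cohort that are free at $t$ belong to
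the set $Q$ of that attempt, and $\xi_r<h\ell$. Therefore the attempt is
bad.

So every defaulting guard is early, is unbalanced, or has made a bad
attempt. We obtain
$$\E\sum F_r=O\left((\E\nu+m)/\ell\right).\eqno(15)$$

\medskip
By (12)--(15), Rule~4 costs $O(\E\nu+m)$ on average. Together with
(9)--(11), the expected number of jobs discarded in $[0,a_n]$ is at most
$$\left(\tfrac12\ln(2m+2)+4\ln\ell+O(1)\right)\E\nu(a_n)+O(m).$$
The scheme does not depend on $n$. We apply Lemma~2, divide by $n$, and
let $n\to\infty$.

\medskip
\noindent{\bf Theorem 2.} {\it There is an absolute constant $c$ such
that, under Assumption A, some randomized non-clairvoyant protocol has
$$\gamma_i\le\left(\tfrac12\ln m+4\ln\ln(m+2)+c\right)\gamma_i^\circ.$$
In particular, this holds for each class of the priority system, with any
fixed protocols of the higher classes.}

\medskip
\noindent{\bf Remark 2.} Theorem~2 fails for dependent service times, as
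the example of~\cite{Fiat} shows. Let $C=m$ and start with $m+1$ jobs. At
each step a uniformly chosen alive job ends, and then a new job arrives.
Exactly one displaced job is alive after each step, and a loss occurs
whenever it ends. A non-clairvoyant protocol therefore has loss
probability $1/(m+1)$. The clairvoyant rule loses its next job only when
all $m+1$ present jobs have ended, which takes $(m+1)\sum_{p\le m+1}1/p$
steps on average. The ratio is $\ln m+O(1)$.

\section{Estimating accuracy of bounds}

One class suffices to show that the bounds are sharp, and we omit the
index $i$. Take $0<x<1$ and $0<\alpha\le1$, and put
$$y=x\left(1+\alpha\ln\frac1x\right)<1,\qquad
q=1-\alpha+\alpha\ln\frac1x,\qquad\lambda=\frac m{1-y}.$$
Let $S=1-\alpha+\alpha\eta$, where $\eta$ is exponential with mean 1. Then
$$\E S=1,\qquad\P(S>q)=x,\qquad\E(S-q)^+=\alpha x,\qquad
\E(S;\,S>q)=y.$$
Let us prove that, for every $m$,
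$$x\le\gamma^\circ\le x+m^{-1/2},\qquad
y\le\gamma^*\le y+m^{-1/2}.\eqno(16)$$

By the Erlang--Sevastyanov formula~\cite{Sev}, the loss probability of an
ordinary $M/G/m/m$ system with offered load $m$ is
$$\frac{m^m/m!}{\sum_{p=0}^m m^p/p!}
=\left(\int_0^\infty e^{-z}\left(1+\frac zm\right)^mdz\right)^{-1}
\le\left(\int_0^\infty e^{-z^2/(2m)}dz\right)^{-1}\le m^{-1/2}.$$
Reject the jobs with $S>q$, and offer the others to such a system. Their
load is $\lambda(1-y)=m$. By Lemma~1, $\gamma^\circ\le x+m^{-1/2}$. If we
instead reject each job independently with probability $y$, the remaining
load is again $m$. As in Lemma~2, rejected and blocked jobs may stay in
service until a displacement is needed. This gives
$\gamma^*\le y+m^{-1/2}$.

For the lower bounds, note that the first $n$ jobs receive at most
$m(a_n+\max_{j\le n}S_j)$ units of service in total. The mean of this
quantity is $n(1-y)+o(n)$. Let $O$ be the set of jobs among the first $n$
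that are eventually lost. Then $|O|\le L(a_n)+m$. For any protocol,
$$ny-o(n)\le\E\sum_{j\in O}S_j
\le q\,\E|O|+\sum_{j=1}^n\E(S_j-q)^+=q\,\E|O|+n\alpha x.$$
Since $y-\alpha x=qx$, we get $\gamma^\circ\ge x$.

Now let the protocol be non-clairvoyant. Let $\tau_j\le\infty$ be the age
at which job $j$ would be displaced if it never ended. It is independent
of $S_j$. The job receives $\min\{S_j,\tau_j\}$ units of service, and it
is completed only if $S_j\le\tau_j$. The mean residual service time is at
most 1 at every age, so
$$\E\min\{S,t\}=1-\E(S-t)^+\ge1-\P(S>t)=\P(S\le t).$$
Hence the expected number of completed jobs among the first $n$ is at most
the expected service they receive, which is at most $n(1-y)+o(n)$. Thus
$\gamma^*\ge y$, and (16) is proved.

Letting $m\to\infty$ in (16), we approach every point $(x,y)$ with
$0<x<1$ and $x<y\le\varphi(x)$. Next, let $m\ge3$, $\alpha=1$ and
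$x=m^{-1/2}\ln m$. Then the service time is exponential, and (16) gives
$$\frac{\gamma^*}{\gamma^\circ}\ge
\frac{1+\frac12\ln m-\ln\ln m}{1+1/\ln m}\ge\frac12\ln m-\ln\ln m-1.$$
Combining this with Theorems 1 and 2, we obtain the following result.

\medskip
\noindent{\bf Theorem 3.} {\it Consider all Poisson priority systems of
Section~2, all classes $i$, and all choices of protocols for the higher
classes.

\smallskip
1. The closure of the set of pairs $(\gamma_i^\circ,\gamma_i^*)$, over all
$m$, is
$$\{(x,y):\ 0\le x\le1,\ \ x\le y\le x(1-\ln x)\}.$$

2. For $m\ge3$, the least number $\Gamma_m$ such that
$\gamma_i^*\le\Gamma_m\gamma_i^\circ$ in all $m$-channel systems satisfies
$$\tfrac12\ln m-\ln\ln m-1\le\Gamma_m\le\tfrac12\ln m+4\ln\ln(m+2)+c.$$

The systems $M/M/m/m$ approach every point of the upper boundary in
statement~1, and they give the lower bound in statement~2.}
\medskip

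For example, if the clairvoyant loss probability is $0.1$, $0.01$ or
$0.001$, then the protocol of Theorem~1 has loss probability at most
$0.331$, $0.0561$ or $0.00791$, respectively. Conversely, if the best
non-clairvoyant protocol loses $1\%$ of the jobs of a class, then full
knowledge of the future cannot bring this below $0.13\%$ while the higher
classes keep their protocols. We have not tried to make $c$ small, and for
practical values of $m$ inequality (1) is the more useful one.

\medskip
\noindent{\bf Remark 3.} Neither FCFD nor LCFD satisfies the bounds of
Theorems 1 and 2. Let $N=1$, so that LCFD is the ordinary loss system. If
$S=1$ and $\lambda=m$, then FCFD loses a job whenever at least $m$ jobs
arrive during its service. The probability of this tends to $1/2$ as
$m\to\infty$, while LCFD has loss probability at most $m^{-1/2}$. If
$m=\lambda=\E S=1$, then LCFD has loss probability $1/2$. In this case
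FCFD has loss probability $1-\E e^{-S}$, which can be arbitrarily small.

\section{Conclusion}

We have found the worst-case cost of not knowing the service times for a
class of a multichannel loss system with preemptive priorities, when the
service times are independent with known distributions and the higher
classes keep their protocols. In terms of the clairvoyant loss probability
$x$, the sharp factor is $1-\ln x$. In terms of the number of channels, it
is $\frac12\ln m+O(\ln\ln m)$. Explicit randomized protocols achieve both
bounds. General service distributions, higher priority traffic and
non-Poisson arrivals satisfying Assumption~A do not make the cost
asymptotically larger than in Erlang's exponential system.

\end{document}
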